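\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\mis}{mis}

\begin{document}
\title{\bf No hard phase for rank aggregation\\ on any sparse comparison graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
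\maketitle

\begin{abstract}
Can noisy pairwise comparisons be aggregated optimally in polynomial time? We study the signs of the comparisons in the outlier model, also known as noisy sorting, on an arbitrary comparison graph. The posterior distribution of the ranking is a frustrated Gibbs measure whose mode is the NP-hard Kemeny ranking. We prove that on sparse graphs this posterior is tractable at every noise level. First, on every graph with $m$ edges and maximum degree $\Delta$, a sampler that only inspects neighborhoods of radius $R$ is within expected Kullback--Leibler divergence $m\log(4\Delta)/R$ of the posterior. The underlying estimate yields a linear-time ranking whose average displacement is within any fixed $\eps$ of the Bayes risk on every graph of bounded degree. It also proves the Bethe formula for linear extensions of sparse random partial orders conjectured by Cantwell and Moore. Second, if the percentiles of an arbitrarily small constant fraction of randomly chosen items are known, simulated annealing samples the entire posterior, in total variation, in polynomial time on every graph of bounded degree. Both results follow from a conservation law for the information carried by ordinal data.
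\end{abstract}

\section{Introduction}

Suppose that $n$ items have been compared along the edges of a graph $G=([n],E)$, and that some of the comparisons are outliers. How much of the information in these data can an efficient algorithm extract? Write $Y_{ij}=1$ if $i$ is reported to beat $j$, and $Y_{ij}=-1$ otherwise. The classical proposal is Kemeny's rule, which minimizes over permutations $\pi$ the quantity
\begin{equation}\label{def:kemeny}
\mis(\pi):=\#\big\{\{i,j\}\in E:\ Y_{ij}\neq\sign(\pi(i)-\pi(j))\big\}.
\end{equation}
This is NP-hard~\cite{A06}. Zhong and Ling~\cite{ZL23}, following~\cite{DCT21}, therefore analyze a spectral surrogate under the Erd\H{o}s--R\'enyi outliers (ERO) model, and bound its displacement error once $\Omega(n\log n)$ uniformly random pairs have been compared. Results of this kind leave open whether efficient methods must lose something. They also do not cover the situation in which each item is compared only a few times, on a graph that the statistician did not choose.

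If each comparison is clean with probability $\eta$, then everything that the signs say about a uniformly random ranking is contained in the posterior
\begin{equation}\label{def:post}
\P(\pi\mid Y)\ \propto\ \Big(\frac{1-\eta}{1+\eta}\Big)^{\mis(\pi)}.
\end{equation}
It determines the optimal estimator for every loss, as well as all credible sets for the ranks. It is a frustrated system, at low temperature when $\eta$ is close to $1$. In neighboring problems, such as community detection with many groups and synchronization over large cyclic groups, the posterior on a sparse random graph is believed to have a \emph{hard phase}: a range of noise levels in which it holds information that no efficient algorithm can reach~\cite{DKMZ11,EM21}. Our goal is to show that ranking has no such phase on any graph of bounded degree.

\subsection{Related works}

The signs of ERO data follow the noisy sorting model. On the complete graph with constant noise, Braverman and Mossel~\cite{BM08} minimize~\eqref{def:kemeny} in polynomial time with high probability. For uniformly sampled pairs, Mao, Weed and Rigollet~\cite{MWR18} find the minimax rate, and attain it efficiently up to logarithmic factors when sampling is with replacement; they point to structured comparison graphs as an open direction. Kunisky, Spielman and Yu~\cite{KSY24} locate the detection and recovery thresholds in tournaments up to constants. Fixed graphs with randomly placed items are studied in~\cite{PMMWC20}, at the level of rates. Entrywise guarantees on general graphs are known for the Bradley--Terry--Luce model, see e.g.~\cite{YM26}, whose likelihood is log-concave.

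When $\eta=1$, the posterior~\eqref{def:post} is uniform on the linear extensions of a partial order. It can then be sampled in polynomial time, because it comes from a convex body~\cite{DFK91,KK91}. Outliers destroy this convexity.

Two works are closest to ours. Cantwell and Moore~\cite{CM22} derive belief propagation for~\eqref{def:post}, using the embedding in $[0,1]^n$ that we also use. They conjecture that it gives the asymptotic number of linear extensions in the sparse version of the random partial order of~\cite{ABBJ94}. El Alaoui and Montanari~\cite{EM21} prove, for general pairwise observation models with a small amount of side information, that local algorithms are optimal on \emph{amenable} graphs. They also show that this can fail on random regular graphs. On trees, the corresponding property is called boundary irrelevance. It holds for the Ising model~\cite{YP24} and can fail for the Potts model~\cite{GP23}. For ranking, we need neither amenability nor a tree structure.

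Our main new tool is the conservation law in Lemma~\ref{lem:law}, which resembles the virial and contact theorems for classical fluids. Several other ingredients are borrowed. Choosing a nearly maximal hint in Section~\ref{s:B} is an increment argument of the kind used for regularity lemmas~\cite{T06}, and the bounded changes of measure there follow~\cite{HS87}. Decomposing a variance by revealing coordinates is standard~\cite{M08,CE22}. Weak Poincar\'e inequalities were used to analyze annealing in~\cite{HMRW25}. The proof of the Bethe formula ends with the scheme of~\cite{ASS03}.

\subsection{Outline of the paper}

Section~\ref{s:prelim} describes the model and two sampling algorithms. Section~\ref{s:main} states the results and explains the idea behind them. Complete proofs are in Sections~\ref{s:A}--\ref{s:C}.

\subsection{Notations}

We write $j\sim i$ if $\{i,j\}\in E$, $d_i$ for the degree of $i$, and $m=|E|$. The set of items within distance $R$ of $i$ is $B_R(i)$, and $B_R(e)=B_R(i)\cup B_R(j)$ for $e=\{i,j\}$. For $A\subseteq[n]$, $E(A)$ is the set of edges with at least one endpoint in $A$, and $Y[A]$ lists the comparisons with both endpoints in $A$. We put $Y_i=(Y_{ij})_{j\sim i}$. Given a list of variables, the subscript $-i$ removes $x_i$ and $Y_i$ from it, and the subscript $-e$ removes $Y_e$.

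Entropy, mutual information, Kullback--Leibler divergence and total variation distance are denoted by $\Ent$, $\MI$, $\KL$ and $\TV$, with natural logarithms and $0\log0=0$. The divergence between the laws of a variable $V$ under $P$ and $Q$ is $\KL_V(P\|Q)$. Finally, $h$ is the entropy of a Bernoulli$(\frac{1+\eta}{2})$ variable.

\section{Preliminaries}\label{s:prelim}

\subsection{The outlier model on a general graph}

In the ERO model, an observed comparison $H_{ij}$ equals the score difference $r_i-r_j$ with probability $\eta$, and is an independent symmetric outlier otherwise. Like Kemeny's rule, we keep only $Y_{ij}=\sign(H_{ij})$. We let $G$ be arbitrary, and assume that the scores are distinct and that their order $\pi$ is uniformly random. On an Erd\H{o}s--R\'enyi graph, a uniformly random order can be arranged by relabeling the items.

Only the order of the scores affects $Y$. We may therefore replace the scores by independent \emph{percentiles} $x_i\sim\mathcal U[0,1]$. Given $x$, the signs $Y_{ij}=-Y_{ji}$ are independent across edges, with
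\begin{equation}\label{def:model}
\P(Y_{ij}=y\mid x)=w(y\mid x_i,x_j):=\tfrac12\big(1+\eta\,y\sign(x_i-x_j)\big),\qquad y=\pm1 .
\end{equation}
The parameter $\eta\in(0,1]$ is known. In one of our two theorems we also observe the percentiles $x_S$ of a set $S$ of \emph{seeds}. We say that $S$ has rate $\delta$ if it contains each item independently with probability $\delta$, independently of $(x,Y)$.

\subsection{Sampling algorithms}

\paragraph{Local peeling.}
One can sample~\eqref{def:post} by drawing the best item, deleting it, and repeating. Algorithm~\ref{algo:peel} does so with the chance of being best estimated from a neighborhood. For bounded degree and fixed $R$, each weight is computed by enumeration in constant time, and a deletion changes a bounded number of weights. With a binary tree of partial sums, the running time is $O(n\log n)$.

\begin{algorithm}[h]
\caption{Local peeling}\label{algo:peel}
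\begin{algorithmic}[1]
\State {\bf Input:} $G$, $Y$ and a radius $R\ge1$. Set $A=[n]$.
\While{$A\neq\emptyset$}
\State For $i\in A$, let $B$ be the ball of radius $R$ around $i$ in the induced graph $G[A]$, and set
\[
\widehat w_i=|B|\cdot\P\big(i\text{ is the best item of }B\mid Y[B]\big).
\]
\State Draw $i\in A$ with probability proportional to $\widehat w_i$, set $\widehat\pi(i)=|A|$, and delete $i$ from $A$.
\EndWhile
\State {\bf Output:} $\widehat\pi$
\end{algorithmic}
\end{algorithm}

\paragraph{Simulated annealing.}
Algorithm~\ref{algo:anneal} adds the comparisons one at a time and runs the Gibbs sampler after each. The conditional density of one percentile given all the others is a step function with at most $d_i+1$ pieces. For bounded degree, an update thus takes a constant number of operations on real numbers.

\begin{algorithm}[h]
\caption{Simulated annealing}\label{algo:anneal}
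\begin{algorithmic}[1]
\State {\bf Input:} $G$ with edges $e_1,\dots,e_m$, the signs $Y$, the seeds $(S,x_S)$, and an integer $t$.
\State Set $\widehat x_S=x_S$, and draw the other coordinates of $\widehat x$ independently from $\mathcal U[0,1]$.
\For{$k=1,\dots,m$}
\State Let $\mu_k$ be the law of $x$ given $x_S$ and $Y_{e_1},\dots,Y_{e_k}$.
\State Repeat $t$ times: pick $u\in[n]$ uniformly; if $u\notin S$, redraw $\widehat x_u$ from $\mu_k(\cdot\mid\widehat x_{-u})$.
\EndFor
\State {\bf Output:} $\widehat x$, and the ranking that it induces
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{s:main}

We compare two observers of an item $i$. The first sees only nearby comparisons. The second sees all comparisons, and is also told the true percentile of every distant item:
\[
\cL_R(i):=Y[B_R(i)],\qquad \cG_R(i):=\big(Y,\ (x_u)_{u\notin B_R(i)}\big).
\]
The actual data $Y$ lie between the two. We define $\cL_R(e)$ and $\cG_R(e)$ in the same way from $B_R(e)$, and set
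\[
\Xi:=\eta\sum_{i=1}^n d_i\log(4d_i).
\]

\subsection{Locality and polynomial-time sampling}

The first theorem has no hypothesis on the graph or the noise, and uses no seeds.

\begin{theorem}[\bf Locality, and guarantee for Algorithm~\ref{algo:peel}]\label{thm:local}
For every graph $G$, every $\eta\in(0,1]$ and every $R\ge1$,
\begin{equation}\label{eq:local}
\sum_{i=1}^n\MI\big(Y_i\,;\,\cG_R(i)_{-i}\ \big|\ \cL_R(i)_{-i}\big)\le\frac{\Xi}{R}.
\end{equation}
Moreover, the law $\widehat\P_R(\cdot\mid Y)$ of the output of Algorithm~\ref{algo:peel} and the posterior~\eqref{def:post} satisfy
\begin{equation}\label{eq:KL}
\E\,\KL\big(\P(\cdot\mid Y)\,\big\|\,\widehat\P_R(\cdot\mid Y)\big)\le\frac{\Xi}{2R}.
\end{equation}
\end{theorem}

For bounded degree, \eqref{eq:KL} is an arbitrarily small error per item. With a few seeds, the error for the whole ranking can be made polynomially small.

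\begin{theorem}[\bf Guarantee for Algorithm~\ref{algo:anneal}]\label{thm:anneal}
For all $\Delta\ge1$ and $\eta,\delta\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be any graph on $n\ge2$ items with maximum degree at most $\Delta$, let $S$ have rate $\delta$, and let $\eps\in(0,1)$. If $t\ge(n/\eps)^C$, then the law $\widehat\mu$ of the output of Algorithm~\ref{algo:anneal} given its input satisfies
\[
\E\,\TV\big(\widehat\mu,\ \P(x\in\cdot\mid S,x_S,Y)\big)\le\eps .
\]
\end{theorem}

Thus, in the seeded model, the posterior probability of any efficiently checkable statement about the ranking can be estimated to inverse polynomial accuracy in polynomial time, for all but an inverse polynomial fraction of the data.

We now give two consequences of Theorem~\ref{thm:local}, both without seeds. As in~\cite{ZL23}, the average displacement $\bar\rho(\pi,\widehat\pi)$ is the fraction of the $\binom n2$ pairs that $\pi$ and $\widehat\pi$ order differently.

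\begin{corollary}[\bf Optimal average displacement in linear time]\label{cor:marg}
For all $\Delta\ge1$, $\eta\in(0,1)$ and $\eps>0$ there is $R$ such that, on every graph with maximum degree at most $\Delta$,
\begin{equation}\label{eq:marg}
\frac1n\sum_{i=1}^n\E\,\TV\big(\P(x_i\in\cdot\mid\cG_R(i)),\ \P(x_i\in\cdot\mid\cL_R(i))\big)\le\eps .
\end{equation}
On these graphs, one can compute from $Y$ in time $O_{\Delta,\eta,\eps}(n)$ a ranking $\widehat\pi$ with
\[
\E\,\bar\rho(\pi,\widehat\pi)\le\min_{\sigma}\E\,\bar\rho(\pi,\sigma(Y))+\eps,
\]
where the minimum is over all estimators, regardless of running time.
\end{corollary}

To state the second consequence, we recall belief propagation on a Poisson$(d)$ tree. It defines laws $\mathcal P_R$ of pairs (percentile, message). Under $\mathcal P_0$ the percentile is uniform and the message is Lebesgue measure on $[0,1]$. Take independent $(x_k,\nu_k)\sim\mathcal P_R$, $N\sim\mathrm{Poisson}(d)$ and $x_0\sim\mathcal U[0,1]$. Draw $y_k\sim w(\cdot\mid x_0,x_k)$ and $y\sim w(\cdot\mid x_1,x_2)$, and put
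\[
p(a)=\prod_{k=1}^N\int w(y_k\mid a,b)\,\nu_k(db),\qquad
z_{\rm v}=\int_0^1p(a)\,da,\qquad
z_{\rm e}=\iint w(y\mid a,b)\,\nu_1(da)\nu_2(db).
\]
Then $\mathcal P_{R+1}$ is the law of $(x_0,\,p(a)\,da/z_{\rm v})$, and the Bethe functional is $\mathcal B_R=\E\log z_{\rm v}-\frac d2\,\E\log z_{\rm e}$.

\begin{corollary}[\bf Bethe formula]\label{cor:bethe}
Let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $d/n$. For all $d>0$ and $\eta\in(0,1]$,
\[
\lim_{n\to\infty}\frac1n\,\E\log\P(Y\mid G)=\lim_{R\to\infty}\mathcal B_R .
\]
\end{corollary}

For $\eta=1$, the number of linear extensions of the observed partial order is $n!\,\P(Y\mid G)$. So the quenched entropy equals the value given by population dynamics started from uniform messages, which is the formula conjectured in~\cite{CM22}. We make no claim about running belief propagation to convergence on the finite graph.

Let us compare with earlier results. The guarantees of~\cite{ZL23,DCT21,MWR18,KSY24} are rates, on complete or uniformly sampled graphs. Ours concern the Bayes risk and the posterior themselves, with $O(n)$ comparisons on an arbitrary graph. For this model, Corollary~\ref{cor:marg} dispenses with both the amenability and the side information of~\cite{EM21}. Theorem~\ref{thm:anneal} is a noisy counterpart of~\cite{DFK91,KK91} for sparse graphs.

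The results have limits. Optimality is relative to the signs, and the margins $|H_{ij}|$ may carry more information. The running times require bounded degree, and their constants are far from practical. We do not know whether Theorem~\ref{thm:anneal} holds without seeds. By~\eqref{eq:marg}, however, the average effect of the seeds on the marginals tends to $0$ with $\delta$, uniformly over graphs: if $B_R(i)$ contains no seed, then the seeded data lie between $\cL_R(i)$ and $\cG_R(i)$.

\subsection{Main technique: a conservation law}

Slide the true percentile of item $i$ from $0$ to $1$, and follow the expected log-likelihood that an observer assigns to $Y_i$. Two things are special about ordinal data. First, the law of $Y_i$ changes only when $i$ passes a neighbor $j$, and the change is opposite to the one caused by $j$ passing $i$. Second, once $i$ is on top, $Y_i$ is independent of all other items. The first fact writes a certain quantity $\Gamma_i$ as the net outflow at $i$ of an antisymmetric flux on the edges. The second shows that $\Gamma_i$ increases whenever the observer learns more about $Y_i$. If neighboring observers are equally well informed, the fluxes cancel and $\sum_i\Gamma_i=0$. Hence there cannot be two consistent levels of knowledge, one better than the other, as there would be in a hard phase.

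\paragraph{Proof sketch for Theorem~\ref{thm:local}}
The flux on $e=\{i,j\}$ is a difference of two bounded divergences, both monotone in what is observed. The balls $B_R(i)$ and $B_R(j)$ lie between $B_{R-1}(e)$ and $B_R(e)$. So the failure of the fluxes to cancel is at most an increment of these divergences, and the increments telescope in $R$.

\paragraph{Proof sketch for Theorem~\ref{thm:anneal}}
A bottleneck for the Gibbs sampler is a function of $x$ that rarely changes when one coordinate is redrawn. We treat it as a hint given to the observer, and call its rate of change its cost. Give each item a nearly most informative hint of cost $c$. Neighbors are then almost equally well informed, up to the gain from raising the cost by a constant factor. The conservation law bounds the value of a hint for predicting comparisons by this gain. Seeds let us bound all local information by such predictions. The resulting recursion shows that the value of a hint is at most a power of its cost, which is a weak Poincar\'e inequality.

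\appendix

\section{Proof of Theorem~\ref{thm:local}: locality}\label{s:A}

\subsection{The conservation law}

Let $\P^i$ be the model with $x_i$ set to $1$. For $e=\{i,j\}$, let $\P^e$ be the model in which $x_i=x_j$, this common value has density $2a$ on $[0,1]$, the other percentiles are independent and uniform, and $Y_{-e}$ is drawn from~\eqref{def:model}. We write $\E^i$ and $\E^e$ for the expectations.

A \emph{view of $i$} is a function $W$ of $(x_{-i},Y_{-i})$ and independent randomness. Define
\begin{equation}\label{def:Gamma}
\Gamma_i(W):=\KL_{(Y_i,W)}(\P^i\|\P)-\Ent(Y_i\mid W)+d_ih .
\end{equation}
Each of the first two terms, with its sign, is nondecreasing when $W$ is enlarged.

A \emph{view of $e=\{i,j\}$} is a function $V$ of $Y_{-e}$, independent randomness, and one of the two vectors $x_{-i}$, $x_{-j}$. Define
\[
K_{ij}(V):=\KL_V\big(\P^e\,\|\,\P(\cdot\mid Y_{ij}=1)\big),
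\]
which is also nondecreasing in $V$.

\begin{lemma}\label{lem:K}
If $V$ is a function of $(x_{-i},Y_{-e})$ and independent randomness, then $K_{ij}(V)$ and $K_{ji}(V)$ are at most $2\log(4d_i)$.
\end{lemma}

Since $\P(Y_{ij}=1)=1/2$, we may thus define the \emph{flux} by either of the expressions
\begin{equation}\label{def:flux}
\Phi_{ij}(V):=K_{ij}(V)-K_{ji}(V)=\E^e\log\frac{\P(Y_{ij}=-1\mid V)}{\P(Y_{ij}=1\mid V)} .
\end{equation}
The logarithm is integrable under $\P^e$, and $\Phi_{ji}(V)=-\Phi_{ij}(V)$.

\begin{lemma}[\bf Conservation law]\label{lem:law}
For every view $W$ of $i$,
\[
\Gamma_i(W)=\frac\eta2\sum_{j\sim i}\Phi_{ij}\big(W,(Y_{ik})_{k\sim i,\,k\ne j}\big).
\]
\end{lemma}

Both lemmas are proved in Section~\ref{ss:law}.

\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{Proof of~\eqref{eq:local}.}
Put $a_i(R):=\Gamma_i(\cG_R(i)_{-i})-\Gamma_i(\cL_R(i)_{-i})$. By~\eqref{def:Gamma},
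\begin{equation}\label{eq:a}
a_i(R)=\MI\big(Y_i;\cG_R(i)_{-i}\mid\cL_R(i)_{-i}\big)+\Big[\KL_{\cG_R(i)}(\P^i\|\P)-\KL_{\cL_R(i)}(\P^i\|\P)\Big].
\end{equation}
Both terms are nonnegative and nonincreasing in $R$. For $e=\{i,j\}$ and $R\ge0$, let $\ell_e(R)$ and $g_e(R)$ be the values of $K_{ij}+K_{ji}$ at $\cL_R(e)_{-e}$ and $\cG_R(e)_{-e}$. These views involve neither $x_i$ nor $x_j$, so Lemma~\ref{lem:K} gives
\[
0\le\ell_e(R)\le g_e(R)\le2\log(4d_i)+2\log(4d_j).
\]
Sum Lemma~\ref{lem:law} over $i$ and group the terms by edge:
\[
\sum_i\Gamma_i(\cL_R(i)_{-i})=\frac\eta2\sum_{e=\{i,j\}}\Big[\Phi_{ij}(\cL_R(i)_{-e})-\Phi_{ij}(\cL_R(j)_{-e})\Big].
\]
Both $B_R(i)$ and $B_R(j)$ contain $B_{R-1}(e)$ and are contained in $B_R(e)$. As $K_{ij}$ and $K_{ji}$ are monotone, the bracket is at most $\ell_e(R)-\ell_e(R-1)$ in absolute value. With $\cG$ in place of $\cL$, it is at most $g_e(R-1)-g_e(R)$. Subtracting and summing over the radii $1,\dots,R$, we get
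\begin{equation}\label{eq:asum}
R\sum_ia_i(R)\le\sum_{r=1}^R\sum_ia_i(r)\le\frac\eta2\sum_e\big[\ell_e(R)-\ell_e(0)+g_e(0)-g_e(R)\big]\le\frac\eta2\sum_eg_e(0)\le\Xi .
\end{equation}
Together with~\eqref{eq:a}, this proves~\eqref{eq:local}.

\paragraph{Proof of~\eqref{eq:KL}.}
Reveal the true ranking from the top and apply the chain rule for $\KL$. When $k$ items remain, they form a uniformly random $k$-set $A$. Given what has been revealed, the order within $A$ and the signs $Y[A]$ follow the model on $G[A]$, and are independent of the other signs.

Fix $A$ and work in $G[A]$. Given that $i$ is the best item, $Y[A]$ has the same law as under $\P^i$. Hence $w_i:=k\,\P(i\text{ is best in }A\mid Y[A])$ is the likelihood ratio of $\P^i$ to $\P$ on $Y[A]$. Likewise $\widehat w_i$ is this likelihood ratio on $\cL_R(i)$, so that $\E\widehat w_i=1$. The contribution of the current step to the divergence is
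\[
\frac1k\sum_{i\in A}\E^i\log\frac{w_i}{\widehat w_i}+\E\log\Big(\frac1k\sum_{i\in A}\widehat w_i\Big).
\]
The second term is at most $0$ by Jensen's inequality. In the first, each expectation is at most the bracket in~\eqref{eq:a}. Apply~\eqref{eq:asum} to $G[A]$, and note that each edge of $G$ lies in $G[A]$ with probability $\frac{k(k-1)}{n(n-1)}$. The total is at most
\[
\sum_{k=2}^n\frac1k\cdot\frac{k(k-1)}{n(n-1)}\cdot\frac\Xi R=\frac\Xi{2R}.
\]
This completes the proof.\qed

\subsection{Proof of Lemmas~\ref{lem:K} and~\ref{lem:law}}\label{ss:law}

\begin{proof}[\bf Proof of Lemma~\ref{lem:K}]
The points $x_k$ with $k\sim i$, $k\neq j$, cut $[0,1]$ into intervals. Let $I$ be the one that contains $x_i$. Under $\P^e$ and under $\P(\cdot\mid Y_{ij}=1)$, the view $V$ is generated from $(x_{-i},I)$ by the same kernel. So it suffices to bound the divergence for $(x_{-i},I)$.

With respect to Lebesgue times counting measure, this pair has density $2x_j\mathbf 1\{x_j\in I\}$ under $\P^e$. Under $\P(\cdot\mid Y_{ij}=1)$ its density is $\int_I(1+\eta\sign(a-x_j))\,da$. When $x_j\in I$, the latter is at least the length $\gamma$ of the part of $I$ above $x_j$. For uniform $x_{-i}$, the length $\gamma$ is a spacing of $d_i$ uniform points. It has the Beta$(1,d_i)$ law, so $\E\log(1/\gamma)=\sum_{k\le d_i}1/k\le1+\log d_i$. Therefore
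\[
K_{ij}(V)\le\E\Big[2x_j\log\frac{2x_j}{\gamma}\Big]\le\log2-\frac12+2(1+\log d_i)\le2\log(4d_i).
\]
For $K_{ji}$, use the part of $I$ below $x_j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:law}]
Fix $(x_{-i},W)$, which is independent of $x_i$, and let
\[
\varphi(a):=\sum_{y\in\{\pm1\}^{d_i}}\ \prod_{k\sim i}w(y_k\mid a,x_k)\ \log\P(Y_i=y\mid W).
\]
This is a step function of $a$. It is almost surely finite, even for $\eta=1$, because a pattern $y$ that has positive probability given $(x_{-i},W)$ almost surely has positive probability given $W$. We have $\E\int_0^1\varphi=-\Ent(Y_i\mid W)$. Under $\P^i$, the view $W$ keeps its law, and $Y_i$ is independent of it and has entropy $d_ih$. Hence $\KL_{(Y_i,W)}(\P^i\|\P)=-d_ih-\E\varphi(1)$, and
\[
\Gamma_i(W)=\E\Big[\int_0^1\varphi(a)\,da-\varphi(1)\Big]=-\sum_{j\sim i}\E\big[x_j\big(\varphi(x_j+)-\varphi(x_j-)\big)\big].
\]
When $a$ crosses $x_j$, the factor $w(y_j\mid a,x_j)$ increases by $\eta y_j$ and the other factors do not change. With $y'=(y_k)_{k\ne j}$ and $Y'=(Y_{ik})_{k\neq j}$, the jump is
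\[
\varphi(x_j+)-\varphi(x_j-)=\eta\sum_{y'}\prod_{k\ne j}w(y_k\mid x_j,x_k)\,\log\frac{\P(Y_{ij}=1\mid W,Y'=y')}{\P(Y_{ij}=-1\mid W,Y'=y')}.
\]
The product is the law of $Y'$ when $x_i=x_j$. Multiplying by $2x_j$ and averaging over $(x_{-i},W)$ is therefore the same as taking $\E^e$. By~\eqref{def:flux}, the result is $-\eta\,\Phi_{ij}(W,Y')$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:marg}}

Theorem~\ref{thm:local} controls predictions of comparisons. We show that these determine the Taylor coefficients at $1$ of the posterior density of $x_i$, and then continue analytically. Constants may depend on $\Delta$ and $\eta$.

\paragraph{Derivatives of the density.}
Fix $k$, take $R\ge k+2$, and put $B=B_R(i)$. Given $\mathcal H\in\{\cL_R(i),\cG_R(i)\}$, the vector $x_B$ has density $Z^{-1}\prod_{e\in F}\psi_e$, where $\psi_{uv}=1+\eta Y_{uv}\sign(x_u-x_v)$. Here $F$ consists of the edges inside $B$ in the first case, and $F=E(B)$ in the second. For a connected set $A\ni i$ with $|A|\le R+1$, let
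\[
f_A(a):=\frac1Z\int\prod_{e\in F,\ e\not\subseteq A}\psi_e\ dx_{B\setminus A},\qquad\text{with }x_u=a\text{ for all }u\in A .
\]
Then $f_{\{i\}}$ is the density of $x_i$ given $\mathcal H$. Let $Z_A$ be $Z$ with the factors in $E(A)$ omitted. Comparing both the integral and $Z$ with $Z_A$ gives $0\le f_A\le(\frac{1+\eta}{1-\eta})^{\Delta|A|}$.

If $|A|\le R$, the set $\partial A$ of outside neighbors of $A$ lies in $B$. The integrand is a step function of $a$ with jumps at $x_v$, $v\in\partial A$. So $f_A$ is Lipschitz, with
\[
f_A'=\sum_{v\in\partial A}c_{A,v}\,f_{A\cup\{v\}},\qquad c_{A,v}=\prod_{u\in A,\,u\sim v}(1+\eta Y_{uv})-\prod_{u\in A,\,u\sim v}(1-\eta Y_{uv}).
\]
Here $|\partial A|\le\Delta|A|$ and $|c_{A,v}|\le2^\Delta$, and the coefficients are the same for both choices of $\mathcal H$. Let $g$ be the difference of the two densities of $x_i$. Iterating, we find that $g\in C^k[0,1]$ and $|g^{(l)}|\le l!\,M^{l+1}$ for $l\le k$, with $M=M(\Delta,\eta)$.

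\paragraph{Values at $1$.}
For $|A|\le k+1$,
\[
f_A(1)=\frac{Z_A}{Z}\prod_{u\in A,\ v\notin A,\ u\sim v}(1+\eta Y_{uv}),\qquad
\frac Z{Z_A}=2^{|E(A)|}\,\P\big(Y_{E(A)}\mid\text{the rest of }\mathcal H\big).
\]
Every sign pattern on $E(A)$ has conditional probability at least $1/C_k$. So Lemma~\ref{lem:cube} bounds the mean square difference between the two values of $f_A(1)$ by
\[
C_k\sum_{e\in E(A)}\E\big(\P(Y_e=1\mid\cG_R(i)_{-e})-\P(Y_e=1\mid\cL_R(i)_{-e})\big)^2 .
\]
If $u\in e\cap A$, then $B_{R-k}(u)\subseteq B$, so both observers lie between $\cL_{R-k}(u)$ and $\cG_{R-k}(u)$. By Pinsker's inequality, the chain rule and~\eqref{eq:a}, the term of $e$ is at most $a_u(R-k)$. Now~\eqref{eq:asum} shows that the average over $i$ of $\E\max_{l\le k}|g^{(l)}(1)|^2$ is at most $C_k/(R-k)$. Choose $k$ by Lemma~\ref{lem:analytic} with accuracy $\eps/2$, and then $R$ large. Markov's inequality gives~\eqref{eq:marg}.

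\paragraph{The ranking.}
Let $\nu_i$ be the law of $x_i$ given $\cL_R(i)$, and let $t_i$ be the $i$-th expectation in~\eqref{eq:marg}. Put
\[
s_{ij}=\E[\sign(x_i-x_j)\mid Y],\qquad\widehat s_{ij}=\iint\sign(a-b)\,\nu_i(da)\nu_j(db).
\]
If $j\notin B_R(i)$, conditioning first on $\cG_R(i)$ and then on $\cG_R(j)$ gives $\E|s_{ij}-\widehat s_{ij}|\le2t_i+2t_j$. The posterior risk of a ranking $\sigma$ is the average over pairs of $\frac12(1-s_{ij}\sign(\sigma(i)-\sigma(j)))$. So a minimizer of the same expression with $\widehat s$ in place of $s$ has excess risk at most $4\eps+2\max_i|B_R(i)|/(n-1)$.

Group the items by the isomorphism type of their signed rooted ball, which determines $\nu_i$. There are boundedly many classes, and $\widehat s=0$ within a class. The contribution of an item thus depends only on its position relative to the other classes. Moving a whole class to the position of its best-placed member does not increase the objective, and does not split a class that is already contiguous. Hence some minimizer keeps every class contiguous, and it is found by trying all orders of the classes. Finally, rescale $\eps$, and use exhaustive search when $n$ is below a constant.\qed

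\subsection{Proof of Corollary~\ref{cor:bethe}}

All entropies here are conditional on $G$. Let $\Ent_{n,p}$ be the entropy of $Y$ for $n$ items and edge probability $p$. Then
\[
\Ent_{n+1,p}-\Ent_{n,p}=\Ent(Y_i\mid Y_{-i}),\qquad \partial_p\Ent_{n,p}=\binom n2\Ent(Y_e\mid Y_{-e}).
\]
In the first identity $i=n+1$. In the second, the graph is conditioned to contain $e=\{1,2\}$.

Let $p\in[\frac d{n+1},\frac dn]$. By~\eqref{eq:local} and symmetry, replacing $Y_{-i}$ by $\cL_{R+1}(i)_{-i}$ changes the first entropy by $O(1/R)$. For an edge $e\ni u$, replacing $Y_{-e}$ by $\cL_R(e)_{-e}$ changes the entropy of $Y_e$ by at most $\min(a_u(R),\log2)\le\sqrt{a_u(R)}$. By Cauchy--Schwarz and~\eqref{eq:asum}, $\E\sum_ud_u\sqrt{a_u(R)}=O(n/\sqrt R)$. So the second entropy changes by $O(1/\sqrt R)$.

As $n\to\infty$, these balls converge in law to Poisson$(d)$ trees, on which belief propagation is exact. The two local entropies are bounded by $d_i\log2$ and $\log2$ for each graph, so they converge to $-\E\log z_{\rm v}$ and $-\E\log z_{\rm e}$. Since $\binom n2(\frac dn-\frac d{n+1})\to\frac d2$,
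\[
\limsup_{n\to\infty}\big|\Ent_{n+1,\,d/(n+1)}-\Ent_{n,\,d/n}+\mathcal B_R\big|=O(1/\sqrt R).
\]
Hence $\mathcal B_R$ converges, and the increments converge to minus its limit. Take Ces\`aro means.\qed

\section{Proof of Theorem~\ref{thm:anneal}: simulated annealing}\label{s:B}

In this section, $C\ge1$ denotes constants that depend only on $(\Delta,\eta,\delta)$ and may change from line to line. We write $x^u$ for $x$ with $x_u$ replaced by a fresh uniform variable.

\subsection{Hints and their cost}\label{ss:hints}

Fix a seed set $S$, and let $\cO=\cO^S=(x_S,Y)$. A \emph{hint} is a pair $\Theta=(\omega,\theta(x,Y,\omega))$, where $\omega$ is independent randomness and $\theta$ takes finitely many values. Different hints use independent $\omega$. The hint \emph{ignores} a coordinate if $\theta$ does not depend on it. Its \emph{cost} is
\[
\sum_{u\notin S}\P\big(\theta(x^u,Y,\omega)\ne\theta(x,Y,\omega)\big).
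\]
The cost is subadditive when hints are listed together, and does not increase when $S$ grows.

We will repeatedly use \emph{local surgery}. Replace a bounded number of percentiles by fresh uniform variables, and a bounded number of signs by fresh or fixed values. Since $\eta<1$ and the degrees are bounded, the law of the new pair is at most $C$ times the law of $(x,Y)$. So applying such a surgery to the arguments of $\theta$, with the fresh variables added to $\omega$, multiplies the cost by at most $C$. If only percentiles of non-seeds are replaced, then the value of $\theta$ changes with probability at most $C$ times the cost, as one sees by replacing them one at a time.

Let $T_i=\{i\}\cup(B_2(i)\setminus S)$. An \emph{$i$-hint} is a hint that ignores $x_{T_i}$ and $Y_i$. Define the nondecreasing functions
\begin{align*}
J_i^S(c)&:=\sup\big\{\MI(x_{T_i};\Theta\mid\cO_{-i}):\ \Theta\text{ is an $i$-hint of cost at most }c\big\},\\
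b_e^S(c)&:=\sup\big\{\MI(Y_e;\Theta\mid\cO_{-e}):\ \Theta\text{ ignores }Y_e\text{ and has cost at most }c\big\}\le\log2 .
\end{align*}
The next two lemmas bound each in terms of the other. They are proved in Sections~\ref{ss:closure} and~\ref{ss:gap}.

\begin{lemma}\label{lem:closure}
Let $|T|\le\Delta^2+1$ and $F_0\subseteq E(T)$. If $\Theta$ has cost at most $c$ and ignores $x_T$ and $Y_{F_0}$, then
\[
\MI\big(x_T;\Theta\mid x_{S\setminus T},Y_{E\setminus F_0}\big)\le C\sum_{e\in E(T)}b_e^{S\cup T}(Cc).
\]
In particular, $J_i^S(c)\le C\sum_{e\in E(B_2(i))}b_e^{S\cup B_2(i)}(Cc)\le C$.
\end{lemma}

\begin{lemma}\label{lem:gap}
For every $S$ and $c>0$,
\[
\sum_{e\in E}b_e^S(c)\le C\sum_{i=1}^n\big(J_i^S(Cc)-J_i^S(c)+c\big).
\]
\end{lemma}

In Section~\ref{ss:wpi} we deduce the following inequality from them.

\begin{theorem}[\bf Weak Poincar\'e inequality]\label{thm:wpi}
There is $\kappa=\kappa(\Delta,\eta,\delta)>0$ such that, if $S$ has rate $\delta$ and $f=f(x,Y,S)$ takes values in $[0,1]$, then
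\[
\E\Var(f\mid S,x_S,Y)\le Cn\Big(\E\sum_{u\notin S}\big|f(x^u,Y,S)-f(x,Y,S)\big|\Big)^{\kappa}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:anneal}}

Let $Q_k$ be the kernel of one update in stage $k$. The algorithm starts from $\mu_0$, and kernels contract total variation, so
\begin{equation}\label{eq:tele}
\TV(\widehat\mu,\mu_m)\le\sum_{k=1}^m\TV(\mu_{k-1}Q_k^t,\mu_k).
\end{equation}
Fix $k$ and put $\beta=\frac{1+\eta}{1-\eta}$. The density $g=d\mu_{k-1}/d\mu_k$ is at most $\beta$. By reversibility, $\mu_{k-1}Q_k^t$ has density $\beta f$ with respect to $\mu_k$, where $f=Q_k^tg/\beta\in[0,1]$.

The operator $Q_k$ is an average of orthogonal projections in $L^2(\mu_k)$. Hence
\[
\langle f,(1-Q_k)f\rangle\le\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le\frac1{2t}.
\]
The left side equals $\frac1{2n}$ times the sum, over $u\notin S$, of the mean square change of $f$ when $x_u$ is redrawn from its conditional law. That law has density at least $\beta^{-\Delta}$. So Cauchy--Schwarz gives
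\[
\E\sum_{u\notin S}|f(x^u)-f(x)|\le Cn/\sqrt t .
\]
Apply Theorem~\ref{thm:wpi} to the graph with edges $e_1,\dots,e_k$. The $k$-th term of~\eqref{eq:tele} has expectation at most $\beta(\E\Var_{\mu_k}f)^{1/2}\le C\sqrt n\,(n/\sqrt t)^{\kappa/2}$. Since $m\le\Delta n$, the theorem follows.\qed

\subsection{Proof of Lemma~\ref{lem:closure}}\label{ss:closure}

Let $F=E(T)$ and $U=(x_{S\setminus T},Y_{E\setminus F})$. Let $\Theta^*$ list $\omega$ and the values of $\theta$ for all $2^{|F|}$ settings of $Y_F$. It ignores $(x_T,Y_F)$, and has cost at most $Cc$ by local surgery. Together with $Y_{F\setminus F_0}$ it determines $\Theta$. Also, $x_T$ is independent of $(U,\Theta^*)$. Thus
\[
\MI(x_T;\Theta\mid U,Y_{F\setminus F_0})\le\MI(x_T,Y_F;\Theta^*\mid U)=\MI(Y_F;\Theta^*\mid U,x_T).
\]
Given $(U,x_T)$, with or without $\Theta^*$, each value of $Y_F$ has probability at least $(\frac{1-\eta}2)^{|F|}$. By Lemma~\ref{lem:cube}, the right side is at most $C\sum_{e\in F}\MI(Y_e;\Theta^*\mid U,x_T,Y_{F\setminus\{e\}})$. The conditioning here is exactly $\cO^{S\cup T}_{-e}$. For the last assertion, take $T=T_i$ and $F_0=E(\{i\})$.\qed

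\subsection{Proof of Lemma~\ref{lem:gap}}\label{ss:gap}

We drop the superscript $S$. For each $i$, choose an $i$-hint $\Theta_i$ of cost at most $c$ with $\MI(x_{T_i};\Theta_i\mid\cO_{-i})\ge J_i(c)-c$. Put $\eps_i=J_i(C_0c)-J_i(c)+c$, where $C_0$ is a large constant.

\paragraph{Step 1: a further hint adds little.}
Let $e\ni i$, let $\Theta'$ be a hint of cost at most $c$ that ignores $Y_e$, and let $f=f(x_{B_2(i)},Y_{-e})$ satisfy $|f|\le1$. We claim that
\begin{equation}\label{eq:univ}
\E\big(\E[f\mid\cO_{-e},\Theta_i,\Theta']-\E[f\mid\cO_{-e},\Theta_i]\big)^2\le C\eps_i .
\end{equation}
The left side is the decrease, due to $\Theta'$, in the minimum mean square error of estimating $f$. Replace the arguments $x_u$, $u\in B_2(i)\setminus S$, of $\theta'$ by fresh variables. This changes $\theta'$ with probability at most $Cc$, so it raises the minimum error by at most $Cc$. We may therefore assume that $\Theta'$ ignores these coordinates and has cost at most $Cc$.

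Let $z$ consist of $Y_i$ without $Y_e$, together with $x_i$ if $i\in S$. Then $\cO_{-e}=(\cO_{-i},z)$. Write $\theta'=\theta'(z)$; its other arguments are among $(x_{-i},Y_{-i},\omega')$. Put $L=B_2(i)\setminus\{i\}$ and $U=(\cO_{-i},\Theta_i,\omega')$.

Let $z'$ be independent and uniform on the range of $z$. Then $((\omega',z'),\theta'(z'))$ is an $i$-hint. Listed together with $\Theta_i$, it has cost at most $C_0c$. The chain rule and the choice of $\Theta_i$ give
\[
\MI\big(x_L;\theta'(z')\mid z',U\big)\le\eps_i .
\]
Here we replaced $x_{T_i}$ by $x_L$, which is allowed because $x_i$ is independent of all the other variables involved and the seeds in $L$ are part of $U$.

For a fixed value $\zeta$, let $\nu_\zeta(\cdot\mid x_L,U)$ and $\nu_\zeta(\cdot\mid U)$ be the conditional laws of $\theta'(\zeta)$. The last display says that $\E\,\KL(\nu_{z'}(\cdot\mid x_L,U)\|\nu_{z'}(\cdot\mid U))\le\eps_i$. Given $x_L$, the true pair $(x_i,z)$ is independent of $(x_{-i},Y_{-i},U)$, and $z$ has density at most $2^\Delta$ with respect to the law of $z'$. So by~\eqref{eq:var},
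\[
\MI\big(x_{B_2(i)};\theta'(z)\mid z,U\big)\le\E\,\KL\big(\nu_z(\cdot\mid x_L,U)\,\|\,\nu_z(\cdot\mid U)\big)\le2^\Delta\eps_i .
\]
Pinsker's inequality yields~\eqref{eq:univ}.

\paragraph{Step 2: the conservation law with seeds.}
For $i\notin S$ we keep the definition~\eqref{def:Gamma}. For $i\in S$ we put $\Gamma_i(W):=d_ih-\Ent(Y_i\mid x_i,W)$. We claim that for every item $i$ and every $i$-hint $\Theta$,
\begin{equation}\label{eq:lawS}
\Gamma_i(\cO_{-i},\Theta)=\frac\eta2\sum_{j:\ e=\{i,j\}\in E,\ e\not\subseteq S}\Phi_{ij}(\cO_{-e},\Theta).
\end{equation}
For $i\notin S$ this is Lemma~\ref{lem:law}. Let $i\in S$ and $W=(\cO_{-i},\Theta)$. Given $(x_i,W)$, a comparison of $i$ with another seed is independent noise of entropy $h$. It affects neither side, so we may assume that no neighbor of $i$ is a seed.

Let $q(y\mid a)=\E[\prod_{k\sim i}w(y_k\mid a,x_k)\mid W]$. For $k\sim i$, the view $W$ is a function of variables other than $x_k$, so $x_k$ has a bounded density given $W$. Thus $q(y\mid\cdot)$ is Lipschitz, and it is bounded below. The function $\varphi=\sum_yq\log q$ satisfies $\varphi(1)=-d_ih$ and $\E\int_0^1\varphi=-\Ent(Y_i\mid x_i,W)$. Since $\sum_ydq(y\mid a)=0$,
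\[
-\Gamma_i(W)=\E\int_0^1a\,d\varphi(a)=\E\sum_y\int_0^1a\log q(y\mid a)\,dq(y\mid a).
\]
The measure $dq(y\mid\cdot)$ is the conditional expectation, given $W$, of the measure with an atom of mass $\eta y_j\prod_{k\ne j}w(y_k\mid x_j,x_k)$ at each $x_j$, $j\sim i$. Hence
\[
-\Gamma_i(W)=\eta\sum_{j\sim i}\E\Big[x_j\sum_yy_j\prod_{k\ne j}w(y_k\mid x_j,x_k)\log q(y\mid x_j)\Big].
\]
The sum over $y_j$ produces the log-odds of $Y_{ij}$ given $(\cO_{-e},\Theta)$, evaluated at $x_i=x_j$. As in Lemma~\ref{lem:law}, this proves~\eqref{eq:lawS}.

Let $\gamma_i=\Gamma_i(\cO_{-i},\Theta_i)-\Gamma_i(\cO_{-i})\ge0$. With the constant hint, the right sides of~\eqref{eq:lawS} sum to $0$ by antisymmetry. Therefore
\begin{equation}\label{eq:gamma}
\sum_i\gamma_i=\frac\eta2\sum_{e=\{i,j\}\not\subseteq S}\big[\Phi_{ij}(\cO_{-e},\Theta_i)-\Phi_{ij}(\cO_{-e},\Theta_j)\big].
\end{equation}

\paragraph{Step 3: estimation of the flux.}
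Let $e=\{i,j\}\not\subseteq S$. Let $u$ be an endpoint that is not a seed, and let $v$ be the other one. On $(x_{-u},Y_{-e})$, the likelihood ratio of $\P^e$ to $\P$ is
\[
\lambda=\frac{2x_v\prod_{k\sim u,\,k\ne v}w(Y_{uk}\mid x_v,x_k)}{\int_0^1\prod_{k\sim u,\,k\ne v}w(Y_{uk}\mid a,x_k)\,da}\le C .
\]
Both $\lambda$ and $s=\sign(x_i-x_j)$ are functions of $Y_{-e}$ and the percentiles in $B_2(i)\cap B_2(j)$. Both hints $\Theta_i,\Theta_j$ ignore $x_u$ and $Y_e$. So if $V$ consists of $\cO_{-e}$ and one or both of them, then
\[
\Phi_{ij}(V)=\E\,\Psi\big(\E[\lambda\mid V],\E[s\mid V]\big),\qquad\Psi(\alpha,\sigma)=\alpha\log\frac{1-\eta\sigma}{1+\eta\sigma}.
\]
The second derivatives of $\Psi$ are bounded on $[0,C]\times[-1,1]$. When $V$ is enlarged, the increment of the pair of conditional expectations has conditional mean zero, so the linear term in Taylor's formula vanishes. By~\eqref{eq:univ},
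\[
\big|\Phi_{ij}(\cO_{-e},\Theta_i,\Theta_j)-\Phi_{ij}(\cO_{-e},\Theta_i)\big|\le C\eps_i,
\]
and likewise with the two hints exchanged. Now~\eqref{eq:gamma} gives $\sum_i\gamma_i\le C\sum_i\eps_i$.

\paragraph{Step 4: conclusion.}
Let $e\ni i$. For both definitions of $\Gamma_i$, the chain rule gives $\gamma_i\ge\MI(Y_e;\Theta_i\mid\cO_{-e})$. Let $\Theta'$ be any hint in the definition of $b_e(c)$. Conditional probabilities of $Y_e$ are of the form $\frac12(1\pm\eta\,\E[s\mid\cdot\,])$. So $\KL\le\chi^2$ and~\eqref{eq:univ} with $f=s$ give $\MI(Y_e;\Theta'\mid\cO_{-e},\Theta_i)\le C\eps_i$. Hence $b_e(c)\le\gamma_i+C\eps_i$, and summing over the edges proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:wpi}}\label{ss:wpi}

\paragraph{Cheap hints have little value.}
Let $S$ have any rate $s\in[\delta,1]$. Put $J(c)=\frac1n\E\sum_iJ_i^S(c)$ and $b(c)=\frac1n\E\sum_eb_e^S(c)$. The law of $S\cup B_2(i)$ is at most $\delta^{-\Delta^2-1}$ times the law of $S$. So Lemmas~\ref{lem:closure} and~\ref{lem:gap} give
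\[
J(c)\le Cb(Cc),\qquad b(c)\le C\big(J(Cc)-J(c)+c\big).
\]
As $J$ is nondecreasing, there is $C_1\ge2$ with $J(c)\le C_1(J(C_1c)-J(c)+c)$, that is,
\[
J(c)\le\frac{C_1}{1+C_1}\big(J(C_1c)+c\big).
\]
Iterating from $J(1)\le C$ gives $J(C_1^{-k})\le C(\frac{C_1}{1+C_1})^k$. Hence for some $\kappa_0\in(0,1]$, uniformly in $s$,
\begin{equation}\label{eq:decay}
b(c)\le Cc^{\kappa_0}\qquad\text{for all }c>0 .
\end{equation}

\paragraph{Variance decomposition.}
Give the items independent uniform marks $\tau_u\in[0,1]$. Let $S=\{u:\tau_u\le\delta\}$ and $S_u=\{v:\tau_v<\tau_u\}$. Condition on the marks, and let $c_S=\sum_{u\notin S}\E|f(x^u,Y,S)-f(x,Y,S)|$. Revealing the percentiles in the order of their marks gives
\[
\E\Var(f\mid\cO^S)=\sum_{u\notin S}\E(\Pi_uf)^2,\qquad\Pi_uf:=\E[f\mid\cO^{S_u},x_u]-\E[f\mid\cO^{S_u}].
\]
Fix $u\notin S$. Let $\theta=\mathbf 1\{f(x^u,Y,S)>\omega_0\}$ with $\omega_0$ uniform on $[0,1]$. This defines a hint that ignores $x_u$. Its cost for the seed set $S_u\supseteq S$ is at most $Cc_S$, by local surgery. The function $\bar f=\E[\theta\mid x,Y]$ satisfies $\E(f-\bar f)^2\le c_S$. Since $\Pi_u$ is an orthogonal projection, Pinsker's inequality and Lemma~\ref{lem:closure} with $T=\{u\}$, $F_0=\emptyset$ give
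\[
\E(\Pi_uf)^2\le2c_S+\MI(x_u;\theta\mid\cO^{S_u})\le2c_S+C\sum_{e\ni u}b_e^{S_u\cup\{u\}}(Cc_S).
\]

Now average over the marks. The theorem is trivial if $\E c_S\ge1$, so take any $\bar c\in(\E c_S,1]$. The event $c_S>\sqrt{\bar c}$ has probability at most $\sqrt{\bar c}$, and on it we bound the variance by $1$. Off this event we replace $c_S$ by $\sqrt{\bar c}$. Given $\tau_u=s>\delta$, the law of $S_u\cup\{u\}$ is at most $1/\delta$ times that of a set of rate $s$. By~\eqref{eq:decay}, the expected variance is at most $Cn\,\bar c^{\,\kappa_0/2}$. Let $\bar c$ decrease to $\E c_S$.\qed

\section{Information inequalities and analytic continuation}\label{s:C}

We use the chain rule, the data processing inequality, Pinsker's inequality $2\TV^2\le\KL$, and the bound $\KL\le\chi^2$. We also use the fact that, for any kernel $Q$,
\begin{equation}\label{eq:var}
\MI(X;X'\mid U)\le\E\,\KL\big(\P(X'\in\cdot\mid X,U)\,\|\,Q(\cdot\mid U)\big).
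\end{equation}

\begin{lemma}\label{lem:cube}
Let $\nu,\nu'$ be probability measures on $\{\pm1\}^k$ that give mass at least $\gamma>0$ to each point. Put $\xi=\max_{l,y}|\nu(y_l\mid y_{-l})-\nu'(y_l\mid y_{-l})|$. Then, with $C=C(k,\gamma)$,
\[
\max_y|\nu(y)-\nu'(y)|\le C\xi,\qquad
\KL(\nu'\|\nu)\le C\sum_{l=1}^k\E_{y\sim\nu'}\KL\big(\nu'(\cdot\mid y_{-l})\,\|\,\nu(\cdot\mid y_{-l})\big).
\]
\end{lemma}

\begin{proof}
The ratio of the masses of two adjacent points is a ratio of conditional probabilities. So $\log(\nu'/\nu)$ changes by at most $C\xi$ along each edge of the cube. It is nonnegative somewhere and nonpositive somewhere, which gives the first bound. It follows that $\KL(\nu'\|\nu)\le\chi^2(\nu'\|\nu)\le C\xi^2$. By Pinsker's inequality, the sum on the right is at least $2\gamma\xi^2$.
\end{proof}

\begin{lemma}\label{lem:analytic}
For all $M,\eps>0$ there are $k$ and $\gamma>0$ with the following property. If $g\in C^k[0,1]$ satisfies $\sup|g^{(l)}|\le l!\,M^{l+1}$ and $|g^{(l)}(1)|\le\gamma$ for $0\le l\le k$, then $\sup|g|\le\eps$.
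\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $k\to\infty$ and $\gamma\to0$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly together with each derivative. The limit obeys all the derivative bounds, so it is analytic on $[0,1]$. All its derivatives vanish at $1$, so it is zero. This contradicts $\sup|g|>\eps$.
\end{proof}

\end{document}
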